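# On Finite Entailment of Positive Monadic Queries in Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A knowledge base finitely entails a query if the query holds in all its finite models. We consider *positive monadic queries*, which extend positive existential queries with universal quantification over sets. They include conjunctive two-way regular path queries and nested monadic Datalog with parameters. We prove that their finite entailment is decidable, and coNP-complete in data complexity, for the description logics $\mathcal{ZIQ}$, $\mathcal{ZOI}$ and $\mathcal{ZOQ}$. These logics have regular expressions over roles, role inclusions, and any two of three features: inverse roles, nominals, and counting over simple roles. With all three, the problem is known to be undecidable. We also show that the combined complexity is non-elementary, already for $\mathcal{ALC}$.

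## 1 Introduction

A query is entailed by a set of facts and an ontology if it holds in all their models. When models stand for databases, only finite ones should count. This matters for recursive queries: an ontology that gives every element a successor forces a cycle in finite models only. Finiteness also removes the main tool for reasoning in description logics (DLs). Over arbitrary models, counter-models can usually be made tree-like, and then Rabin's theorem handles every homomorphism-closed query definable in monadic second-order logic (MSO); see Rudolph and Krötzsch (2013). Over finite models, query languages have been treated one at a time.

Conjunctive queries were studied first (Pratt-Hartmann 2009; Gogacz, Ibáñez-García and Murlak 2018; Danielski and Kieroński 2019). Rudolph (2016) proved that finite entailment of two-way regular path queries is undecidable when the ontology combines inverses, nominals and functionality. Gogacz et al. (2020) obtained positive results for conjunctive queries with transitive closure. They asked about role inclusions, about inverses together with counting, and about richer queries. Later work covers one-way conjunctive regular path queries and restricted two-way ones (Gutiérrez-Basulto et al. 2022; 2024). Bednarczyk and Swoboda (2026), building on Bojańczyk (2002), handle forbidden cycles described by concatenation-closed languages. For $\mathcal{ALCIQ}$, we know of no published decision procedure even for conjunctive queries with transitive closure.

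This paper gives one procedure for a large fragment of MSO. *Positive monadic queries* quantify existentially over elements and universally over sets, in any order. They subsume the query languages above, regular queries (Reutter, Romero and Vardi 2017), monadic disjunctive Datalog, and the nested monadically defined queries of Rudolph and Krötzsch (2013). Their recursion can branch and can carry parameters.

We show that finite entailment of these queries is decidable for $\mathcal{ZIQ}$, $\mathcal{ZOI}$ and $\mathcal{ZOQ}$, and coNP-complete in data complexity. So, among the combinations of inverses, nominals and counting over simple roles, only Rudolph's is undecidable. The central case is $\mathcal{ZIQ}$, where inverses and counting force bijections; the other two reduce to it. The result has two limits. Number restrictions over closures of roles, which Gogacz et al. (2020) allow in $\mathcal{ALCOQ}^+$, are not covered. Also, the procedure gives no explicit upper bound on the combined complexity.

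The proof does not unravel models. We record a strategy for falsifying the query in labels of unbounded size, and express the existence of a finite model by linear equations over these labels. This gives an infinite family of linear programs. If none is solvable, a Ramsey argument merges their dual solutions into one finite certificate, which a Gröbner basis computation can verify.

Several ingredients have precedents. Linear equations are a standard tool for finite models with counting (Lutz, Sattler and Tendera 2005). Our labels play the role of the ω-categorical templates of Bodirsky, Knäuer and Rudolph (2021). Obtaining invariant objects from a Ramsey theorem follows Kechris, Pestov and Todorčević (2005), and was used in algorithms by Bodirsky, Pinsker and Tsankov (2013) and Klin et al. (2015). Gröbner bases for rigid surjections, our depth-one case, are due to Sam and Snowden (2017), and Ghosh and Lasota (2024) use equivariant Gröbner bases to solve infinite linear systems. Ghosh, Hofman and Lasota (2023) solve infinite linear programs over equality atoms by a different method.

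## 2 Preliminaries

### 2.1 Description Logics

We use the $\mathcal Z$ family of Calvanese, Eiter and Ortiz (2009). *Simple roles* $S$, *regular roles* $R$ and *concepts* $C$ are built from concept names $A$, role names $r$ and individual names $a$:

$$\begin{aligned}
S &::= r \mid r^- \mid S\cap S \mid S\cup S \mid S\setminus S,\\
R &::= S \mid C? \mid R\cup R \mid R\circ R \mid R^*,\\
C &::= A \mid \{a\} \mid \neg C \mid C\sqcap C \mid \exists R.C \mid \exists S.\mathsf{Self} \mid {\ge}n\,S.C .
\end{aligned}$$

The semantics and the abbreviations $\top$, $\bot$, $\sqcup$, $\forall R.C$, ${\le}n\,S.C$ and ${=}n\,S.C$ are standard. A *TBox* $\mathcal T$ is a finite set of concept inclusions (CIs) $C\sqsubseteq D$. A role inclusion $S\sqsubseteq S'$ abbreviates $\exists(S\setminus S').\top\sqsubseteq\bot$. An *ABox* $\mathcal A$ is a finite non-empty set of assertions $A(a)$ and $r(a,b)$. A *knowledge base* (KB) is a pair $\mathcal K=(\mathcal T,\mathcal A)$. Its individual names belong to the domain and denote themselves.

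The logic $\mathcal{ZIQ}$ forbids nominals $\{a\}$, and $\mathcal{ZOQ}$ forbids inverses. In $\mathcal{ZOI}$ the only number restrictions are ${\ge}1\,S.C$ and ${\le}0\,S.C$.

Without loss of generality, we only consider concept and role names that occur in the TBox or the query. The *type* of an element is the set of concept names it belongs to. Two elements are *neighbours* if some role name connects them, in either direction. Simple roles relate only neighbours.

### 2.2 Queries and Finite Entailment

*Positive monadic formulas* use element variables $x,y$ and set variables $X$:

$$\varphi ::= A(x)\mid r(x,y)\mid X(x)\mid\neg X(x)\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid\forall X\varphi .$$

A *positive monadic query* (PMQ) is such a formula without free variables. To mention an individual $a$, one can use a variable in a fresh concept name asserted for $a$.

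A *counter-model* for $\mathcal K$ and $Q$ is a finite model of $\mathcal K$ that falsifies $Q$. If there is none, $\mathcal K$ *finitely entails* $Q$. In *data complexity*, the TBox and the query are fixed.

Equality is expressed by $\forall X(\neg X(x)\vee X(y))$. The reflexive-transitive closure of $\varphi(x,y)$ is expressed by

$$\forall X\big(\neg X(x)\vee X(y)\vee\exists u\exists v\,(X(u)\wedge\varphi(u,v)\wedge\neg X(v))\big).$$

Hence regular expressions over role names, their inverses and tests $A?$ are available. A monadic Datalog program, possibly with disjunctive heads, derives its goal iff every choice of sets for its predicates violates a rule or matches the body of a goal rule. This is a positive monadic formula, even if rule bodies use parameters and other such formulas.

For example, let $r$ and $r'$ give the main and the backup supplier of a site. The query

$$\exists z\forall X\Big(X(z)\vee\exists x\exists y\exists y'\big(r(x,y)\wedge r'(x,y')\wedge(y{=}z\vee X(y))\wedge(y'{=}z\vee X(y'))\wedge\neg X(x)\big)\Big)$$

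asks for a site $z$ all of whose supply chains return to $z$.

**Fact 1.** *If $g:\mathcal I\to\mathcal J$ is a homomorphism and $\mathcal I$ satisfies a PMQ, then so does $\mathcal J$.*

This follows by induction on formulas, pairing each set $Y$ in $\mathcal J$ with $g^{-1}(Y)$ in $\mathcal I$.

### 2.3 Definable Quotients

Fix positive monadic formulas $\varepsilon(x,y)$, $\theta_A(x)$ and $\theta_r(x,y)$, possibly with set parameters. For an interpretation $\mathcal J$, let $\approx$ be the equivalence generated by $\varepsilon$. Let $\mathcal J^\circ$ have the $\approx$-classes as elements, and interpret $A$ and $r$ as the images of the relations defined by $\theta_A$ and $\theta_r$.

**Lemma 1.** *For each PMQ $Q$ one can compute a positive monadic formula $Q^\circ$ such that $\mathcal J\models Q^\circ$ iff $\mathcal J^\circ\models Q$.*

*Proof.* The relation $\approx$ is definable by transitive closure. Replace $A(x)$ with $\exists x'(x\approx x'\wedge\theta_A(x'))$, and treat role atoms likewise. Restrict set quantifiers to unions of classes by replacing $\forall X\varphi$ with
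$$\forall X\big(\exists y\exists y'(y\approx y'\wedge X(y)\wedge\neg X(y'))\vee\varphi^\circ\big).\qquad\square$$

## 3 Plan of Attack

**Theorem 1.** *Finite entailment of PMQs over $\mathcal{ZIQ}$, $\mathcal{ZOI}$ or $\mathcal{ZOQ}$ knowledge bases is decidable, and coNP-complete in data complexity.*

The same holds for $\mathcal{SHIQ}$, $\mathcal{SHOI}$ and $\mathcal{SHOQ}$, by the usual translation. Drop the transitivity axioms and, in concepts and in the query, replace each role by its union with $t\circ t^*$ for all its transitive subroles $t$. Closing a model of the result under the original role axioms does not change its domain.

The proof has four steps. The first two are *reductions* of the following kind. From $(\mathcal T,Q)$ one computes finitely many pairs $(\mathcal T',Q')$. Given $\mathcal A$, one guesses such a pair and an ABox $\mathcal A'$, in time polynomial in $\mathcal A$. The original instance has a counter-model iff some guessed instance does. Such reductions preserve both decidability and the coNP bound.

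**I.** Section 4 removes regular roles and nominals from the TBox, at the cost of a larger query.

**II.** Section 5 moves almost all of the TBox into the query. What remains is a fixed TBox $\mathcal T_{\mathrm{perm}}$, which says that two roles are permutations.

**III.** Section 6 describes counter-models for $\mathcal T_{\mathrm{perm}}$ by local pieces, called *stars*. Stars fall into finitely many classes. Once we know which classes are *usable*, the existence of a counter-model is an NP condition on the ABox.

**IV.** Section 7 shows how to compute the usable classes. This is the main step.

The lower bound in Theorem 1 and the following result are proved in the appendix.

**Theorem 2.** *Finite entailment of PMQs is non-elementary, even over a fixed $\mathcal{ALC}$ knowledge base.*

## 4 Eliminating Regular Roles and Nominals

A TBox is *flat* if its axioms have the forms

$$A_1\sqcap\dots\sqcap A_k\sqsubseteq B_1\sqcup\dots\sqcup B_l,\qquad A\equiv\{a\},\qquad A\equiv\exists S.\mathsf{Self},$$
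$$A\sqsubseteq{\ge}n\,S.B,\qquad A\sqsubseteq{\le}n\,S.B,$$

where $A,B,A_i,B_j$ are concept names. We call the last two forms *counting axioms*.

**Lemma 2.** *In each of the three logics, finite entailment reduces to the case of flat TBoxes.*

*Proof.* Naming all subconcepts and their complements leaves flat axioms and axioms $A\sqsubseteq\forall R.B$ and $A\sqsubseteq\exists R.B$, in which tests are concept names. View $R$ as a finite automaton whose transitions carry simple roles or tests. A universal axiom is flattened by propagating one fresh concept name per state along the transitions.

For $A\sqsubseteq\exists R.B$, introduce a concept name $P_q$ for each state $q$. For each transition $t$, introduce a concept name $P_t$ and a role name $r_t$. Replace the axiom by the following.

- $A\sqsubseteq P_{q_0}$, where $q_0$ is the initial state.
- $P_q$ is included in the union of all $P_t$ with $t$ leaving $q$, together with $B$ if $q$ is final.
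- $P_t\sqsubseteq C\sqcap P_{q'}$ for $t=(q,C?,q')$.
- $P_t\sqsubseteq{\ge}1\,(S\cap r_t).P_{q'}$ for $t=(q,S,q')$.

Consider the following graph on element-state pairs. A test transition $t$ from $q$ to $q'$ gives edges $(d,q)\to(d,q')$ for $d\in P_t$. A role transition gives edges $(d,q)\to(e,q')$ for $(d,e)\in r_t$. This graph has a cycle iff $\bigvee_q\exists x\,R_q(x,x)$ holds, where the regular expression $R_q$ describes the non-empty transition sequences from $q$ to $q$ in terms of $r_t$ and $P_t?$. Add this formula to the query as a disjunct.

In a new counter-model the graph is finite and acyclic. Following witnesses from $(d,q_0)$ with $d\in A$ therefore reaches a final state at an element of $B$. Conversely, take an old counter-model. Let $P_q$ contain the elements from which some run starting in $q$ accepts at an element of $B$. For each such element and state, record the first step of a shortest run, if it has one, in $P_t$ and $r_t$. The length of a shortest run decreases along edges, so the graph is acyclic. $\square$

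**Lemma 3.** *Finite entailment for flat $\mathcal{ZOI}$ and $\mathcal{ZOQ}$ TBoxes reduces to that for flat $\mathcal{ZIQ}$ TBoxes.*

*Proof.* Let $O$ be the set of individuals used in nominals. Guess an interpretation $\mathcal I_0$ with domain $O$ that satisfies the non-counting axioms and the assertions within $O$. Introduce concept names $N_a$ for $a\in O$, and $\mathit{Rest}$. The new TBox, which is easily made flat, says the following.

1. The new concept names partition the domain. Elements of $N_a$ have the type that $a$ has in $\mathcal I_0$.
2. No edge has both ends outside $\mathit{Rest}$. Each element has at most one neighbour in each $N_a$.
3. Elements of $\mathit{Rest}$ satisfy the old axioms, with nominals replaced by $\bot$.
4. Elements of $N_a$ satisfy the old counting axioms, with each bound decreased by the number of witnesses that $a$ has in $\mathcal I_0$. A negative upper bound is unsatisfiable.

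Remove from the ABox the role assertions within $O$. Add $N_a(a)$ for $a\in O$, and $\mathit{Rest}(b)$ for every other individual $b$. Let $\mathcal J^\circ$ be obtained from $\mathcal J$ by collapsing each $N_a$ to $a$ and adding the edges of $\mathcal I_0$. The new query is $Q^\circ$ from Lemma 1.

An old counter-model whose restriction to $O$ is $\mathcal I_0$ becomes a new one if we delete the edges within $O$ and set $N_a=\{a\}$.

Conversely, let $\mathcal J$ be a new counter-model. By item 2, collapsing never merges two neighbours of an element of $\mathit{Rest}$. So $\mathcal J^\circ$ satisfies the old KB, except possibly for counting axioms at elements of $O$. In $\mathcal{ZOI}$ these hold too, because taking the union of the neighbourhoods of the elements of $N_a$ preserves restrictions ${\ge}1$ and ${\le}0$.

In $\mathcal{ZOQ}$, delete from $\mathcal J^\circ$ the edges from $a\in O$ to $\mathit{Rest}$ that $a$ did not have in $\mathcal J$. Item 4 now gives the counting axioms at $a$. Other elements are unaffected, since there are no inverses. In both cases the resulting model falsifies $Q$ by Fact 1. $\square$

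## 5 Trivializing TBoxes

Let $\mathcal T_{\mathrm{perm}}$ consist of the CIs $\top\sqsubseteq{=}1\,S.\top$ for $S\in\{p_1,p_1^-,p_2,p_2^-\}$. We write $p_k(v)$ for the $p_k$-successor of $v$.

This TBox is already a substantial case. The query $\exists x\,R(x,x)$ holds in all its finite models iff the identity lies in the profinite closure of the subset of the free group described by $R$. That question is decidable by results of Pin and Reutenauer (1991) and Ribes and Zalesskii (1993), which we do not use.

**Lemma 4.** *Finite entailment for flat $\mathcal{ZIQ}$ TBoxes reduces to that for $\mathcal T_{\mathrm{perm}}$.*

*Proof.* We represent an element by a $p_1$-path listing its connections, and use $p_2$ to pair the two ends of each connection. Elements of the new interpretation are called *vertices*.

The *link* of a pair $(d,e)$ consists of the type of $d$, the type of $e$, and the set of role names and inverses containing $(d,e)$. Let $N$ exceed all numbers in $\mathcal T$. A *label* consists of a link, a kind (*head*, *out* or *in*), and a *counter* mapping links to $\{0,\dots,N\}$. For each label $\lambda$ take a set variable $X_\lambda$ and a concept name $L_\lambda$. Consider the following conditions on a finite model of $\mathcal T_{\mathrm{perm}}$ with sets $X_\lambda$.

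- **(D1)** The sets $X_\lambda$ partition the domain, so that each vertex has a label, and $L_\lambda\subseteq X_\lambda$.
- **(D2)** Each $p_1$-cycle contains a head. Cutting the cycles just before each head splits them into *segments*.
- **(D3)** A vertex $v$ is out iff $p_2(v)$ is in. In that case $v$ and $p_2(v)$ are called *partners*, and their links are reverses of each other.
- **(D4)** The link of a head is that of a pair $(d,d)$ where $d$ satisfies the non-counting axioms. All links in a segment have the same first type. The counter at $v$ counts, up to $N$, the links from the head of its segment to $v$ inclusive. The last counter of the segment satisfies the counting axioms for that type.
- **(D5)** Partners lie in different segments. Distinct vertices of one segment do not have their partners in a common segment.
- **(D6)** The *decoded interpretation* falsifies $Q$. Its elements are the segments. Types and loops are given by the links of heads, and other edges by the links of partners.

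Assuming the earlier conditions, the failure of each condition is expressed by a positive monadic formula. For (D1), (D3) and (D4), a failure is a forbidden labelling of one vertex or one edge. Let $\mathit{next}(x,y)$ say that $p_1(x,y)$ holds and $y$ is not a head. Then (D2) fails iff $\exists x\,\mathit{next}^+(x,x)$. Segments are the classes of the equivalence generated by $\mathit{next}$, and two vertices of a segment are distinct iff $\mathit{next}^+$ relates them in some order. This handles (D5). For (D6), apply Lemma 1 with $\varepsilon=\mathit{next}$. Let $Q'$ say that every choice of the sets $X_\lambda$ fails some condition.

The individuals of the new ABox are the pairs $(a,b)$ of old individuals. For each $a$, list the pairs $(a,b)$ starting with $(a,a)$, and assert $p_1$ between consecutive ones. Assert $p_2$ from $(a,b)$ to $(b,a)$. Finally, guess a label $\lambda$ for each pair and assert $L_\lambda$ for it. We require that $(a,a)$ is a head, that for $a\ne b$ one of $(a,b)$ and $(b,a)$ is out and the other is in, and that the links contain everything asserted in $\mathcal A$.

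Given an old counter-model with domain $\Delta$, take $\Delta\times\Delta$ as the set of vertices. Let $p_2$ swap the coordinates, and let the cycles of $p_1$ be the sets $\{d\}\times\Delta$, ordered so as to extend the lists above. Give each pair its own link, make the pairs $(d,d)$ heads, and orient the others by a linear order on $\Delta$. With the induced counters and $L_\lambda=X_\lambda$, conditions (D1)–(D6) hold.

Conversely, a new counter-model has a labelling satisfying (D1)–(D6). In the decoded interpretation, name the segment of $(a,a)$ by $a$. Then $\mathcal A$ holds. By (D3) and (D5), each segment lists each of its neighbours exactly once, with the correct link. By (D4), the decoded interpretation satisfies $\mathcal T$, and by (D6) it is a counter-model. $\square$

## 6 Eliminating Quantifiers

A strategy for falsifying a PMQ is a tree of bounded depth and unbounded branching. We describe an element by the part it takes in each play, that is, by a labelling of the leaves of this tree. We first develop the combinatorics of such labellings.

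### 6.1 Patterns

A *shape* of depth $h$ is a finite ordered rooted tree with all leaves at depth $h$. Shapes considered together have the same depth. A surjection $g$ between finite linear orders is *rigid* if $\min g^{-1}(i)$ increases with $i$.

A *morphism* $f:U\to T$ maps the root to the root and, for each node $u$, maps the children of $u$ rigidly onto the children of $f(u)$. It therefore maps the leaves below $u$ onto the leaves below $f(u)$. We identify it with its action on leaves. Morphisms compose, and the complete $n$-ary shape has a morphism to every shape of branching at most $n$.

For a finite alphabet $\Sigma$, a *pattern* of shape $T$ is a function from the leaves of $T$ to $\Sigma$. We write $\Sigma^T$ for the set of these patterns. For $w\in\Sigma^T$ and $f:U\to T$, the pattern $w\circ f$ is a *pullback* of $w$. A tuple of patterns of one shape is treated as a pattern over the product alphabet.

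A pattern of depth $0$ is a letter, and a pattern of depth $h+1$ is a non-empty sequence of patterns of depth $h$. The *reduct* $\mathrm{red}(w)$ of a letter is the letter itself. The reduct of $(w_1,\dots,w_n)$ is obtained from $(\mathrm{red}(w_1),\dots,\mathrm{red}(w_n))$ by keeping only the first occurrence of each entry. A pattern equal to its reduct is *reduced*.

**Lemma 5.**

*(a) $\mathrm{red}(w\circ f)=\mathrm{red}(w)$, and $w$ is a pullback of $\mathrm{red}(w)$.*

*(b) For a given alphabet and depth there are finitely many reduced patterns, and they can be listed.*

*(c) A function from the leaves of $U$ to the leaves of $T$ is a morphism iff its reduct is the identity pattern $\mathrm{id}_T$.*

*(d) For a linearly ordered alphabet, $w\mapsto w\circ f$ is strictly increasing in the lexicographic order, with leaves read from left to right.*

*Proof.* Items (a) and (b) follow by induction on depth. For (a), a rigid surjection preserves the order of first occurrences, and the map sending $i$ to the position of $\mathrm{red}(w_i)$ in $\mathrm{red}(w)$ is rigid. Item (c) follows from (a), as $\mathrm{id}_T$ is reduced.

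For (d), the first preimage of a leaf is found by descending from the root, always to the first suitable child. Hence $f$ is rigid on leaves. If $w$ and $w'$ first differ at $\ell$, their pullbacks first differ at the first preimage of $\ell$, and in the same way. $\square$

### 6.2 A Ramsey Property

Write $[n]=\{1,\dots,n\}$.

**Fact 2** (Graham and Rothschild 1971). *For all $j\le n$ and $\kappa$ there is $m$ with the following property. For every $\kappa$-colouring of the rigid surjections $[m]\to[j]$, there is a rigid surjection $g:[m]\to[n]$ such that all maps $g'\circ g$, with $g':[n]\to[j]$ a rigid surjection, have the same colour.*

**Lemma 6.** *For every alphabet $\Sigma$, shape $T$ and number $\kappa$ there is a shape $U$ with the following property. For every $\chi:\Sigma^U\to[\kappa]$ there is $f:U\to T$ such that, for $w\in\Sigma^T$, the colour $\chi(w\circ f)$ depends only on $\mathrm{red}(w)$.*

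*Proof.* Depth $0$ is trivial. At depth $1$, the patterns with a given reduct $e$ are the patterns $e\circ g'$ for rigid surjections $g'$. Apply Fact 2 once for each $e$ and compose the resulting surjections.

Now let $T$ have depth $h+1$. By Lemma 5(a), we may replace $T$ by any shape with a morphism to it. So assume that the root of $T$ has $n$ subtrees, all equal to $T_0$. Let $E$ be the set of reducts of patterns in $\Sigma^{T_0}$. Let $m$ be the length given by the depth-one case for $E$, $n$ and $\kappa$. Choose $U_1,\dots,U_m$ in this order, obtaining $U_i$ from the induction hypothesis for $T_0$ and $\kappa^{|D_i|}$ colours, where

$$D_i=\Sigma^{U_1}\times\dots\times\Sigma^{U_{i-1}}\times(\Sigma^{T_0})^{m-i}.$$

Let $U$ be the shape whose root has subtrees $U_1,\dots,U_m$.

Given $\chi$, choose $f_i:U_i\to T_0$ for $i=m,\dots,1$. To obtain $f_i$, apply the induction hypothesis to the colouring that assigns to $u\in\Sigma^{U_i}$ the following function on $D_i$:

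$$(u_1,\dots,u_{i-1},w_{i+1},\dots,w_m)\mapsto\chi(u_1,\dots,u_{i-1},\,u,\,w_{i+1}\circ f_{i+1},\dots,w_m\circ f_m).$$

Changing one coordinate at a time shows that $\chi(w_1\circ f_1,\dots,w_m\circ f_m)$ depends only on $(\mathrm{red}(w_1),\dots,\mathrm{red}(w_m))$. This defines a colouring of $E^m$, for which the depth-one case gives $g:[m]\to[n]$.

Let $f$ map the $i$th subtree of $U$ to the $g(i)$th subtree of $T$ by $f_i$. For $w=(w_1,\dots,w_n)$, the colour of $w\circ f$ is that of $(\mathrm{red}(w_{g(i)}))_{i\le m}$. By the choice of $g$, it depends only on $\mathrm{red}(w)$. $\square$

**Lemma 7.** *Patterns $w,w'$ with the same reduct have a common pullback.*

*Proof.* After pulling back, we may assume that they have the same shape. Apply Lemma 6, colouring a pattern by whether it is a pullback of $w$. Since $w\circ f$ is one, so is $w'\circ f$. $\square$

### 6.3 From Queries to Stars

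Fix a PMQ in prenex form. After adding dummy quantifiers, it is

$$Q=\exists x_1\forall X_1\cdots\exists x_h\forall X_h\ \psi$$

with $\psi$ quantifier-free. Consider all atoms $A(x_i)$, $p_k(x_i,x_j)$ and $X_j(x_i)$. Let $Z$ be the family of sets of these atoms that falsify $\psi$ when read as truth assignments. Let $\Lambda$ be the family of subsets of $\{x_1,X_1,\dots,x_h,X_h\}$. From now on, shapes have depth $h$ unless stated otherwise.

**Definition 1** (star). A *star* of shape $T$ is a tuple $s=(z,w_0,w_1,w_2)$ with a *frame* $z\in Z^T$, a *centre* $w_0\in\Lambda^T$, and $w_1,w_2\in\Lambda^T$. For all leaves $\ell$, all $i,j\in[h]$ and $k\in\{1,2\}$ we require:

- **(S1)** whether $x_i\in w_0(\ell)$, and whether $X_i\in w_0(\ell)$, depend only on the ancestor of $\ell$ at depth $i$;
- **(S2)** below each node at depth $i-1$ there is a leaf $\ell'$ with $x_i\in w_0(\ell')$;
- **(S3)** if $x_i\in w_0(\ell)$, then $X_j(x_i)\in z(\ell)$ iff $X_j\in w_0(\ell)$;
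- **(S4)** if $x_i\in w_0(\ell)$ and $x_j\in w_k(\ell)$, then $p_k(x_i,x_j)\in z(\ell)$.

The star *admits* a concept name $A$ if $x_i\in w_0(\ell)$ always implies $A(x_i)\in z(\ell)$.

Stars are patterns over $\Sigma=Z\times\Lambda^3$. Each condition above holds for $s$ iff it holds for $s\circ f$, because $f$ is surjective and maps the leaves below any node onto the leaves below its image. So these conditions depend only on $\mathrm{red}(s)$.

Let $\Gamma=\{1,2\}\times Z\times\Lambda$, and let $V(T)$ be the rational vector space with basis $\Gamma^T$. Write $[k,z,w]$ for the basis vector $\ell\mapsto(k,z(\ell),w(\ell))$. The *boundary* of a star is

$$\partial s=\sum_{k=1,2}\big([k,z,w_0]-[k,z,w_k]\big).$$

Pullback extends linearly to vectors, and $\partial(s\circ f)=(\partial s)\circ f$.

**Definition 2** (usability). A finite multiset of stars of one shape is *balanced* if its boundaries sum to zero. A star is *usable* if some balanced multiset, of any shape, contains a star with the same reduct.

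**Definition 3** (star labelling). A *star labelling* of an ABox $\mathcal A$ assigns to each individual $a$ a usable star $s^a=(z,w^a_0,w^a_1,w^a_2)$. All these stars have the same shape and frame. We require that $s^a$ admits $A$ whenever $A(a)\in\mathcal A$, and that $w^a_k=w^b_0$ whenever $p_k(a,b)\in\mathcal A$.

Assume that the $p_k$-assertions of $\mathcal A$ form a partial injection for each $k$. Otherwise $(\mathcal T_{\mathrm{perm}},\mathcal A)$ has no model.

**Lemma 8.** *There is a counter-model for $(\mathcal T_{\mathrm{perm}},\mathcal A)$ and $Q$ iff $\mathcal A$ has a star labelling.*

*Proof.* Take a counter-model and order its domain $\Delta$. There are sets $X_i[v_1,\dots,v_i]\subseteq\Delta$ such that, for all $v_1,\dots,v_h\in\Delta$, the assignment $x_i\mapsto v_i$, $X_i\mapsto X_i[v_1,\dots,v_i]$ falsifies $\psi$. Let $T$ be the tree of sequences over $\Delta$ of length at most $h$. For a leaf $\ell=(v_1,\dots,v_h)$, let $z(\ell)$ be the set of atoms true under this assignment. For $v\in\Delta$ put

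$$w^v(\ell)=\{x_i\mid v=v_i\}\cup\{X_i\mid v\in X_i[v_1,\dots,v_i]\}.$$

Then $s^v=(z,w^v,w^{p_1(v)},w^{p_2(v)})$ is a star that admits every concept name containing $v$. These stars form a balanced multiset, because $p_1$ and $p_2$ are permutations. Restricting to individuals gives a star labelling.

Conversely, take a star labelling. Pullbacks and sums of balanced multisets are balanced. Applying Lemma 7 once for each individual, we obtain a morphism $f$ and a balanced multiset containing a separate copy of $s^a\circ f$ for each $a$. These copies share a frame $z$. Stars with different frames have boundaries with disjoint supports, so discarding the stars with other frames keeps the multiset balanced.

Let $\Delta$ consist of the remaining copies of stars, with the chosen copy of $s^a\circ f$ named $a$. Write $(z,w_0^v,w_1^v,w_2^v)$ for the star of $v\in\Delta$. Let $A$ hold at the stars that admit $A$. Balance says that for all $k$ and $w$,

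$$|\{v\mid w_k^v=w\}|=|\{v\mid w_0^v=w\}|.$$

Hence the $p_k$-assertions extend to a permutation $p_k$ with $w_0^{p_k(v)}=w_k^v$ for all $v$. This gives a finite model of the KB.

To falsify $Q$, descend from the root of the shape. Suppose that we are at depth $i-1$ and the value $v_i$ is proposed for $x_i$. By (S2) and (S1), some child has $x_i\in w_0^{v_i}(\ell)$ for all leaves $\ell$ below it. Move to this child and choose for $X_i$ the set $\{v\mid X_i\in w_0^v(\ell)\}$. By (S1), this set is the same for all those leaves.

At the final leaf $\ell$, condition (S3) shows that an atom $X_j(x_i)$ is true iff it belongs to $z(\ell)$. By (S4) and the choice of concept extensions, every true role or concept atom belongs to $z(\ell)$. These atoms occur only positively in $\psi$, and $z(\ell)$ falsifies $\psi$. So $\psi$ is false. $\square$

**Lemma 9.** *Let $\rho$ be the number of reduced patterns over $\Sigma$ of depth less than $h$. If an ABox with $n$ individuals has a star labelling, then it has one whose shape has at most $(n\rho)^h$ leaves.*

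*Proof.* At each node, keep a child only if, for some $a$, the reduct of the subpattern of $s^a$ at this child differs from those at all earlier siblings. At most $n\rho$ children remain. By induction on depth, this pruning preserves the reduct of each $s^a$. It also preserves equalities between patterns, so it yields a star labelling. $\square$

## 7 Base Case

It remains to prove the following.

**Theorem 3.** *Given $Q$ and a reduced star $s_0$, one can decide whether $s_0$ is usable.*

Call a star a *goal* if its reduct is $s_0$. Usability is semi-decidable: search for a balanced multiset containing a goal. We show that non-usability also has finite, verifiable certificates.

### 7.1 Making Dual Solutions Invariant

**Lemma 10.** *If $s_0$ is not usable, then there are sets $P(T)\subseteq V(T)$, one for each shape, such that:*

- ***(P1)*** *$P(T)$ is closed under addition and multiplication by non-negative rationals, and contains $v$ or $-v$ for each $v\in V(T)$;*
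- ***(P2)*** *$\partial s\in P(T)$ for each star $s$ of shape $T$, and $-\partial s\notin P(T)$ if $s$ is a goal;*
- ***(P3)*** *$v\in P(T)$ iff $v\circ f\in P(U)$, for each $f:U\to T$.*

*Proof.* Fix a shape $U$. No non-negative rational combination of boundaries of shape $U$ is zero while giving positive weight to a goal, since it would scale to a balanced multiset. By Farkas' lemma, there is a linear functional $y_U$ on $V(U)$ with $y_U(\partial s)\ge0$ for all stars and $y_U(\partial s)>0$ for all goals.

Treat each statement "$v\in P(T)$" as a propositional variable. Then (P1)–(P3) form a set of propositional formulas, and by compactness it suffices to satisfy any finite subset. Such a subset mentions finitely many vectors, of shapes $T_1,\dots,T_n$. Choose a shape $T$ with a morphism to each $T_j$.

Apply Lemma 6 to $T$, taking the disjoint union of the leaf sets of the $T_j$ as the alphabet, and sets of mentioned vectors as colours. Let $U$ be the resulting shape. Colour each morphism $u:U\to T_j$ by the set of mentioned $v\in V(T_j)$ with $y_U(v\circ u)\ge0$. Colour all other patterns arbitrarily. The lemma gives $f:U\to T$.

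By Lemma 5(c), all morphisms $g:T\to T_j$ have the same reduct. So, for a mentioned $v\in V(T_j)$, the truth of

$$y_U(v\circ g\circ f)\ge0$$

does not depend on $g$. Declare $v\in P(T_j)$ iff this inequality holds.

The selected instances of (P1) hold by linearity. Those of (P2) hold because pullback preserves stars and goals. For (P3), take $g':T_i\to T_j$ and $g:T\to T_i$. Testing $v\circ g'$ through $g$ is the same as testing $v$ through $g'\circ g$. $\square$

### 7.2 Making Dual Solutions Finite

The sets $P(T)$ need not have a finite description. However, we only need the ratios between boundaries, up to infinitesimals.

**Definition 4** (obstruction). A *comparison* assigns to each pair $(s,t)$ of stars of the same shape a value $c(s,t)\in\mathbb Q_{\ge0}\cup\{\infty\}$ that depends only on the reduct of the pair. Write $t\preceq s$ if $c(s,t)<\infty$. A comparison is an *obstruction* if, for every shape:

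- **(O1)** $\preceq$ is a total preorder on stars;
- **(O2)** $c(s,s)>0$ whenever $t\preceq s$ for some goal $t$;
- **(O3)** for every star $s$ and all rationals $\mu_t$, of either sign,
$$\sum_{t\preceq s}\mu_t\,\partial t=0\quad\Longrightarrow\quad\sum_{t\preceq s}\mu_t\,c(s,t)=0.$$

By Lemma 5(b), a comparison is a finite table.

**Lemma 11.** *The star $s_0$ is not usable iff an obstruction exists.*

*Proof.* Suppose that $c$ is an obstruction and that some balanced multiset contains a goal. Let $\mu_t$ be its multiplicities and $s$ a $\preceq$-greatest member. By (O2), $\sum_{t\preceq s}\mu_tc(s,t)\ge\mu_sc(s,s)>0$. This contradicts (O3).

Conversely, take the sets from Lemma 10 and write $v\le v'$ for $v'-v\in P(T)$. Define

$$c(s,t)=\inf\{q\in\mathbb Q_{>0}\mid\partial t\le q\,\partial s\},$$

with $\inf\emptyset=\infty$. For now, we allow real values. By (P3), $c(s,t)$ depends only on the reduct of $(s,t)$. Condition (O1) follows from (P1). For (O2) and (O3), fix $s$.

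Suppose first that $\partial s\le0$. Then every $t\preceq s$ satisfies $\partial t\le0$. By (P2), $t$ is not a goal and $c(s,t)=0$. Both conditions follow.

Otherwise $q\,\partial s\notin P(T)$ for all $q<0$. This gives $c(s,s)=1$, and so (O2). For $t\preceq s$ and rationals $q'<c(s,t)<q''$, conditions (P1) and (P2) give

$$q'\,\partial s\le\partial t\le q''\,\partial s .$$

Suppose that (O3) fails. After changing signs if needed, $\sum\mu_t\partial t=0$ and $\sum\mu_tc(s,t)<0$. Choose rationals $q_t$ slightly above $c(s,t)$ when $\mu_t>0$ and slightly below it otherwise, so that $q=\sum\mu_tq_t<0$. Then $0=\sum\mu_t\partial t\le q\,\partial s$, a contradiction.

Finally, we make the values rational. Keep the table entries equal to $0$ or $\infty$, and regard the finitely many others as unknowns. Conditions (O1) and (O2) hold for all positive values of the unknowns. Condition (O3), over all shapes, is a family of homogeneous linear equations in the unknowns with rational coefficients. Its rational solutions are dense among its real solutions. It has a positive real solution, so it has a positive rational one. $\square$

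### 7.3 Recognizing Obstructions

Condition (O3) concerns arbitrarily many stars of arbitrarily large shapes. But it involves no sign constraints, so it can be checked by linear algebra. Termination will rest on a well-quasi-order. Write $u\trianglelefteq v$ if $v$ is a pullback of $u$.

We use better-quasi-orders (bqos) only through the following properties.

**Fact 3** (Nash-Williams 1968; Marcone 2001). *Finite quasi-orders are bqos, and bqos are well-quasi-orders. A quasi-order with an order-reflecting map into a bqo is a bqo. The class of bqos is closed under finite products, under finite sequences ordered by Higman's embedding, and under finite subsets, where $Y\le Y'$ iff every element of $Y'$ is above some element of $Y$.*

**Lemma 12.** *Patterns of a fixed depth over a finite alphabet are well-quasi-ordered by $\trianglelefteq$.*

*Proof.* We show by induction on depth that they form a bqo. At depth $0$ there are finitely many. Encode a pattern $u=(u_1,\dots,u_n)$ of greater depth by the sequence of pairs $(u_j,\{u_1,\dots,u_{j-1}\})$ for $j\le n$, together with the set $\{u_1,\dots,u_n\}$. By Fact 3, the codes lie in a bqo. It suffices to show that the encoding reflects the order.

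Suppose that the code of $u$ is below the code of $v=(v_1,\dots,v_m)$. Then every $v_i$ is above some entry of $u$. Moreover, there is a strictly increasing $\iota:[n]\to[m]$ such that $u_j\trianglelefteq v_{\iota(j)}$, and every $v_i$ with $i<\iota(j)$ is above one of $u_1,\dots,u_{j-1}$.

Put $g(\iota(j))=j$. For the remaining $i$, let $g(i)$ be the least $j$ with $u_j\trianglelefteq v_i$. Then $i<\iota(j)$ implies $g(i)<j$, so $g$ is a rigid surjection. Since $u_{g(i)}\trianglelefteq v_i$ for all $i$, we have $u\trianglelefteq v$. $\square$

Consider rational linear combinations of patterns of one shape over a finite ordered alphabet. The *leading pattern* $\mathrm{lp}(v)$ of a non-zero vector $v$ is the lexicographically greatest pattern in its support. By Lemma 5(d), $\mathrm{lp}(v\circ f)=\mathrm{lp}(v)\circ f$.

**Lemma 13.** *Let $F$ be a finite set of vectors, and let $M(T)$ be the span of all their pullbacks of shape $T$. One can compute a finite set of patterns whose pullbacks are exactly the leading patterns of the non-zero vectors in the spaces $M(T)$.*

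*Proof.* We run a form of Buchberger's algorithm. Keep the members of $F$ non-zero, with leading coefficient $1$. An *overlap* of $v,v'\in F$, possibly equal, is a pair of morphisms $f,f'$ from a common shape with $\mathrm{lp}(v)\circ f=\mathrm{lp}(v')\circ f'$. Its *difference* is $v\circ f-v'\circ f'$. It is *minimal* if the pattern $(f,f')$ is reduced.

There are finitely many minimal overlaps, and they can be listed. Every overlap is a pullback of a minimal one. Indeed, the two components of its reduct are morphisms by Lemma 5(a,c), and they form an overlap because pullback is injective.

For each minimal overlap, take its difference. As long as possible, cancel the leading pattern by subtracting a multiple of a pullback of a member of $F$. If a non-zero vector remains, add it to $F$ and start again. This does not change the spaces $M(T)$. The leading pattern of an added vector is not a pullback of any earlier one, so the process stops by Lemma 12.

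At the end, the difference of each minimal overlap is a combination of pullbacks of members of $F$ whose leading patterns are smaller than $\mathrm{lp}(v)\circ f$. By pulling back, the same holds for every overlap.

Now fix $T$. Among the pullbacks of members of $F$ of shape $T$, select one for each leading pattern that occurs. By induction along the lexicographic order, the selected vectors span all the others, and hence span $M(T)$. Their leading patterns are distinct, so every non-zero vector in $M(T)$ has the leading pattern of one of them. Output $\{\mathrm{lp}(v)\mid v\in F\}$. $\square$

**Lemma 14.** *One can decide whether a given comparison is an obstruction.*

*Proof.* Conditions (O1) and (O2) concern at most three stars at a time and are invariant under pullback. It suffices to check them on reduced triples.

For (O3), use the alphabet $\Sigma\times(\Gamma\cup\{\ast\})$, ordered so that the letters in $\Sigma\times\{\ast\}$ come first. Call a pattern *marked* if it uses only these letters. For stars $t\preceq s$ let

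$$v_{s,t}=s\otimes\partial t+c(s,t)\,[s,\ast].$$

Here $s\otimes\partial t$ is obtained by pairing each pattern in $\partial t$ with $s$, and $[s,\ast]$ is the marked pattern $\ell\mapsto(s(\ell),\ast)$. The vectors $v_{s,t}$ are exactly the pullbacks of the finitely many for which $(s,t)$ is reduced. Let $M(T)$ be the spaces they span.

Vectors with different $s$ have disjoint supports. So (O3) fails iff some $M(T)$ contains a non-zero vector supported on marked patterns. Every other pattern occurring in $M(T)$ is entirely over $\Sigma\times\Gamma$, and so is greater than all marked ones. Thus (O3) fails iff some vector in some $M(T)$ has a marked leading pattern. This holds iff the set computed in Lemma 13 contains a marked pattern. $\square$

### 7.4 Wrapping Up

*Proof of Theorem 3.* Search in parallel for a balanced multiset containing a goal and for an obstruction, testing comparisons with Lemma 14. By Lemma 11, exactly one search succeeds. $\square$

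*Proof of the upper bounds in Theorem 1.* By Lemmas 2–4, we may assume that the TBox is $\mathcal T_{\mathrm{perm}}$. Compute the usable reduced stars by Theorem 3. This computation does not depend on the ABox. By Lemmas 8 and 9, a counter-model exists iff the ABox has a star labelling with at most $(n\rho)^h$ leaves, which is decidable. For a fixed query, such a labelling can be guessed and checked in polynomial time. $\square$

## 8 Outlook

For positive monadic queries, finite entailment is decidable whenever the ontology omits one of inverses, nominals and counting over simple roles. Its data complexity is the same as for conjunctive queries over $\mathcal{ALC}$.

We leave three questions open. The first is the exact combined complexity, since neither the search for an obstruction nor the Gröbner computation comes with an explicit bound. The second is how far the result extends to number restrictions over closures of roles, which the segments of Section 5 do not record. The third is whether it extends to all MSO queries preserved under homomorphisms. Lemma 8 depends on the syntax of positive monadic queries, so this would need a different way of making falsity local.

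## Appendix: Hardness

**Data complexity.** Over the empty TBox, the query

$$\forall X_1\forall X_2\forall X_3\Big(\exists x\bigwedge_i\neg X_i(x)\ \vee\ \bigvee_i\exists x\exists y\,\big(r(x,y)\wedge X_i(x)\wedge X_i(y)\big)\Big)$$

is finitely entailed iff the graph given by the ABox is not 3-colourable, by Fact 1. This gives coNP-hardness.

**Proof of Theorem 2.** Validity of first-order sentences over non-empty finite binary words with $<$ is non-elementary (Stockmeyer 1974). We reduce from this problem by simulating universal quantifiers with nested recursion. Bourhis, Krötzsch and Rudolph (2015) prove related lower bounds for containment of nested queries.

The KB consists of

$$\mathit{First}(a),\qquad\top\sqsubseteq A_0\sqcup A_1,\qquad\top\sqsubseteq\mathit{Last}\sqcup\exists r.\top .$$

Each word is a model, with $r$ as the successor relation. Given a sentence $\alpha$, push negations to the atoms and remove them, using the linear order and the fact that each position has exactly one letter. Define $\hat\alpha$ by translating $x<y$ to $r^+(x,y)$, and $\forall x\,\beta$ to

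$$\forall X\Big(\exists x\,(X(x)\wedge\mathit{Last}(x))\ \vee\ \exists x\,\big(\neg X(x)\wedge\hat\beta\wedge(\mathit{First}(x)\vee\exists y\,(X(y)\wedge r(y,x)))\big)\Big).$$

The translation is polynomial, and it is correct on words. If all positions satisfy $\beta$ and $X$ omits the last position, then the first position outside $X$ witnesses the second disjunct. If some position fails $\beta$, then the set of positions before the first failure falsifies both disjuncts.

Every finite model either has an $r$-cycle or contains a homomorphic image of a word. By Fact 1, the KB finitely entails $\hat\alpha\vee\exists x\,r^+(x,x)$ iff $\alpha$ is valid. $\square$
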